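# Barren plateaus and hardness of learning for integrable dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrambling obstructs the training of quantum machine learning models, and it has been asked whether integrable systems can instead be learned with local cost functions. We prove that in general they cannot, assuming the subexponential quantum hardness of learning with errors. We construct commuting charges on $n$ qubits, made of $n^{1+o(1)}$ Pauli strings of weight $\mathcal O(\log\log n)$, and combine them with independent uniform couplings. At any fixed polynomial time $T\ge n$, no efficient quantum algorithm beats random guessing on a single-qubit cost function, even if it knows the charges and can query the evolution and its inverse. The resulting barren plateau survives every efficient initialization strategy. At one specially chosen time, we also prove hardness for a 9-local Hamiltonian. Conversely, an evolution with boundedly many approximately conserved charges can be learned efficiently, however strongly it scrambles.

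## 1 Introduction

A basic task in quantum machine learning (QML) is to learn an unknown evolution $V=e^{-iHT}$ from experiments. Training can fail because of barren plateaus, in which the gradients of the cost function are too small to measure [1]. Holmes et al. [2] showed that this happens when $V$ is a scrambler. Local cost functions remove barren plateaus in other settings [3], but Garcia, Zhao, Bu and Jaffe [4] exhibited them for local cost functions when $V$ is Haar random. They closed by asking whether local cost functions avoid barren plateaus for integrable systems, which typically do not scramble and so might be efficiently learnable.

There are good reasons to expect a positive answer. Free-fermion evolutions can be learned efficiently [5]. So can any Hamiltonian with polynomially many Pauli terms, given short-time evolution [6, 7]. Recently, Cedillo Vayson de Pradenne, Cotler and Huang [8] showed that a single long time suffices for broad families of random local Hamiltonians, because $H$ is then the only conserved local operator. Integrable models fall outside their theorem and are known to make Hamiltonian reconstruction less robust [9]. This does not itself make $V$ hard to learn. For example, the couplings of $\sum_i\theta_iZ_i$ cannot be identified at one long time, yet its evolution is easily learned.

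Known hardness results concern other settings. They cover time-dependent circuits [10, 11], classical learners [12], and restricted experiments on commuting Hamiltonians, such as a prescribed probe and readout [13] or, conjecturally, copies of one evolved state [14]. The closest is due to Cui et al. [15], who obtain pseudorandom unitaries from time-independent Hamiltonians of locality $\omega(\log n)$. Such terms can have superpolynomially many Pauli coefficients, and the same work shows that constant-local evolutions are never pseudorandom unitaries. This leaves a basic question: can a quantum algorithm with unrestricted access to $V$ always learn it when $H$ has polynomially many Pauli terms?

In Theorem 1, our main result, we show that it cannot, and that integrable systems supply the hard instances. The charges are public, the couplings are independent and uniform, and the time needs no tuning. Corollary 1 deduces a barren plateau, answering the question of [4] in the negative. Theorem 2 gives hardness at constant locality, at the price of a tuned time. To our knowledge, these are the first such lower bounds from a standard assumption. Proposition 1 shows that additional conserved charges are necessary for hardness.

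## 2 Main results

### 2.1 Learning task

Logarithms are to base two, and $\mathrm{negl}(n)$ denotes a negligible quantity, that is, one of size $n^{-\omega(1)}$.

Choose a random sign, prepare $(I\pm X_i)/2^n$, and apply $V$. A *decoder* is a circuit that receives all $n$ output qubits and guesses the sign. Its mean guess is given by an observable $O$ with $\|O\|_\infty\le1$. Our local cost function is its error probability,

$$
C_i(O)=\frac12-\frac1{2^{n+1}}\mathrm{Tr}\{O\,VX_iV^\dagger\}. \tag{1}
$$

Random guessing has cost $1/2$. A model $U$ of $V$ gives the decoder that applies $U^\dagger$ and measures qubit $i$, as in local compiling costs [16]. For any phase $\alpha$,

$$
C_i(UX_iU^\dagger)=\frac{\|UX_iU^\dagger-VX_iV^\dagger\|_{\rm HS}^2}{2^{n+2}}\le\frac{\|U-e^{i\alpha}V\|_{\rm HS}^2}{2^n}. \tag{2}
$$

Hence a lower bound on $C_i$ rules out learning $V$ even on average over input states.

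A *learner* is a quantum circuit of size $\mathrm{poly}(n)$ that outputs a classical description of a decoder. It may apply controlled versions of $V$, $V^\dagger$, $V^{\mathsf T}$ and $V^*$ to arbitrary states.

We use the subexponential form of the learning with errors (LWE) assumption [17].

**Assumption 1.** *There is $\epsilon\in(0,1)$ such that the following holds for all large $\lambda$ and all $q=2^B$ with $B\le\lambda^\epsilon$. Let $\bar A\in\mathbb Z_q^{2\lambda B\times\lambda}$ and $s\in\mathbb Z_q^\lambda$ be uniform. Let $e$ have independent discrete Gaussian entries of width $2\sqrt\lambda$, restricted to $[-\lambda,\lambda]$. No quantum circuit of size $2^{\lambda^\epsilon}$ distinguishes $(\bar A,\bar As+e)$ from uniform with advantage $2^{-\lambda^\epsilon}$.*

### 2.2 Charges with a programmable spectrum

Energy conservation makes it difficult to hide the terms of a Hamiltonian. We therefore make the terms public and hide information in the number of periods that each charge has completed.

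Suppose a charge $Q$ conserves a bit string $x$, and that its spectrum in sector $x$ lies in $a(x)/q+\mathbb Z$. Energy differences within a sector are then integers. Within a sector, $e^{-2\pi i\sigma Q}$ depends only on the fractional part of $\sigma$, up to an overall phase. The integer part enters only through that phase. The following unconditional lemma realizes this for a complicated function $a$, on the entire Hilbert space, using terms of low weight.

**Lemma 1.** *Let $r\ge1$, $q=2^B$ and $a:\{0,1\}^\ell\to\mathbb Z_q$. Suppose that*

$$
|x,v,y\rangle\mapsto|x,v+a(x),y\rangle,\qquad v\in\mathbb Z_q, \tag{3}
$$

*is implemented, for every state of a work register $y$, by $L$ gates on at most three qubits each, all commuting with $Z_1,\dots,Z_\ell$. Then there is a power of two $D=\mathcal O(r^3(L+rB^2))$ with the following property. For every $R\ge2(r+2)D^5$ there is a Hermitian operator $Q$ on $x$, $y$ and $rB+\log D$ further qubits such that:*

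1. *$Q$ commutes with $Z_1,\dots,Z_\ell$, and $\|Q\|_\infty\le3R$.*
2. *$Q$ is a combination of at most $D^2(64D+(rB+1)^r)$ Pauli strings of weight at most $\log D+\max(r,3)$.*
3. *Every eigenvalue of $Q$ in sector $x$ is within $\eta$ of $a(x)/q+\mathbb Z$, where*

$$
\eta=(r+2)\left(\frac{2(r+2)D^5}{R}\right)^{r}.
$$

The proof splits $a(x)/q$, modulo one, into $r+1$ additive shares. A reversible circuit can expose any $r$ of them at once, and a periodic Feynman clock [18, 19] visits all these choices. Through order $r$ in perturbation theory, every correction to a clock energy omits at least one share. It can therefore be cancelled by a low-weight term at the appropriate clock positions. The splitting is the one behind nonsubtractive dither in quantization theory [20].

### 2.3 Barren plateaus from integrable dynamics

From now on we set

$$
r=\lceil\log\log n\rceil,\quad \ell=\lceil\log^2n\rceil,\quad B=\lceil\log^3n\rceil,\quad \lambda=\lceil(\log n)^{4/\epsilon}\rceil,\quad w=\lambda B,\quad q=2^B.
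$$

The phases produced by commuting charges add. We therefore need a pseudorandom function that is linear in its key, and we use that of Boneh, Lewi, Montgomery and Raghunathan [21]. Let $A=(A_{i,c})$ consist of independent uniform matrices in $\{0,1\}^{w\times w}$, for $1\le i\le\ell$ and $c\in\{0,1\}$. For $k\in\mathbb Z_q^w$, define

$$
\Phi_k(x)=\big(A_{\ell,x_\ell}\cdots A_{1,x_1}k\big)_1\in\mathbb Z_q .
$$

We need their result in the following form.

**Lemma 2.** *Let $k$ be uniform. There is a random table $\tilde\Phi:\{0,1\}^\ell\to\mathbb Z_q$ whose entries are all within $\lambda w^\ell$ of those of $\Phi_k$, modulo $q$, with the following property. Under Assumption 1, quantum circuits of size $2^{\mathcal O(\ell)}$ have negligible advantage in distinguishing $(A,\tilde\Phi)$ from $A$ together with an independent uniform table.*

Combining the two lemmas gives our no-go theorem.

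**Theorem 1.** *Under Assumption 1, for all large $n$ there is a random family of $n/\mathrm{polylog}(n)$ mutually commuting Hermitian operators $H_j$ on a line of $n$ qubits, with $\|H_j\|_\infty\le1$, such that:*

1. *Each $H_j$ is a combination of $n^{o(1)}$ Pauli strings of weight $\mathcal O(\log\log n)$, supported in an interval of length $\mathrm{polylog}(n)$.*
2. *Fix any $T$ with $n\le T\le n^{\log n}$. Let $V=e^{-iHT}$, where $H=\sum_j\theta_jH_j$ and the $\theta_j$ are independent and uniform in $[0,1]$. Then every learner, even when given $T$ and all the $H_j$, outputs a decoder with*

$$
\mathbb E\,\big|C_1(O)-\tfrac12\big|\le\mathrm{negl}(n).
$$

The model is exactly solvable: an explicit circuit reduces each charge to matrices of dimension $\mathrm{polylog}(n)$. It is also not a scrambler. The line splits into blocks of polylogarithmic length, and no operator ever leaves its block. Within a block, the charges share a small register $x$ and otherwise act on private registers. Operators on the private registers of different charges commute at all time separations, so their out-of-time-order correlators never decay.

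Small blocks serve only to lower the weight. Taking $\lambda=n^\delta$ for a small constant $\delta$, the same proof gives blocks of polynomial length and polynomially many terms of weight $\mathcal O(\log n)$.

**Corollary 1.** *In the setting of Theorem 1, let $U(\boldsymbol\varphi)$ be any polynomial-size circuit of fixed gates and Pauli rotations $e^{-i\varphi_kP_k}$. Let $C(\boldsymbol\varphi)=C_1(UX_1U^\dagger)$. If $\boldsymbol\varphi$ is chosen by any efficient procedure, which may query $V$, then*

$$
\mathbb E\,|C(\boldsymbol\varphi)-\tfrac12|\le\mathrm{negl}(n),\qquad \mathbb E\,\|\nabla C(\boldsymbol\varphi)\|_1\le\mathrm{negl}(n).
$$

Indeed, $\partial_kC$ is the difference of the costs at $\varphi_k+\pi/4$ and $\varphi_k-\pi/4$. Apply Theorem 1 to the learner that runs the procedure and then makes one such shift at random, and sum over the polynomially many $k$.

The gradients are thus superpolynomially small at random initializations, at warm starts, and after any polynomial amount of training. This includes product-formula circuits, which contain points of cost close to zero. The mechanism differs from that of [4], where the whole cost function flattens because the target marginals are nearly uniform.

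### 2.4 Constant locality

At a tuned time, the weight can be reduced to a constant.

**Theorem 2.** *Under Assumption 1, for all large $n$ there is a random $n$-qubit Hamiltonian $H$, made of $\mathcal O(n)$ Pauli strings of weight at most $9$ with coefficients in $[-1,1]$, such that every learner for $V=e^{-iHn}$ has*

$$
\mathbb E\,C_1(O)\ge\tfrac14-\mathrm{negl}(n).
$$

*Moreover, no efficient test accepts every evolution for a time $T\le n$ under a $9$-local Hamiltonian with coefficients in $[-1,1]$, and rejects every unitary at normalized Hilbert–Schmidt distance at least $1/3$ from all of them, up to phase.*

The model is of Falicov–Kimball type [22]. Free spin-$1/2$ fermions hop on a two-leg ladder, and static Ising spins control how the fermion spin rotates on each hop. At time $n$, every fermion returns to its initial state with a sign that is a pseudorandom function of the Ising spins. The second statement rules out a worst-case solution of the testing problem raised in [8].

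### 2.5 Conserved charges are necessary

Let $H=\sum_{a=1}^Mh_aP_a$, with known distinct nonidentity Pauli strings $P_a$ and $|h_a|\le1$. Let $T\ge1$ be known, and define

$$
\Gamma_{ab}=2^{-n}\,\mathrm{Tr}\{(VP_aV^\dagger-P_a)(VP_bV^\dagger-P_b)\}.
$$

Small eigenvalues of $\Gamma$ correspond to approximately conserved charges. The following is a direct extension of the method of [8], which treats a single charge.

**Proposition 1.** *Let $\gamma,\delta\in(0,1)$, and suppose that $\Gamma$ has at most $\nu$ eigenvalues below $\gamma$. Using forward queries, one can find with high probability a circuit $U$ with $C_i(UX_iU^\dagger)\le\delta$ for all $i$, and likewise with $Z_i$ in place of $X_i$. The time required is $\mathrm{poly}(n,1/\gamma)\,(2MT/\delta)^{\mathcal O(\nu+1)}$.*

## 3 Conclusion

Integrability and the absence of scrambling do not guarantee that a dynamics can be learned, or that local cost functions can be trained. For time-independent Hamiltonians with polynomially many known Pauli terms, computational hardness requires an unbounded number of approximately conserved charges, and exactly commuting charges can produce it.

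Our models are engineered, and they do not decide the learnability of particular chains such as XXZ. We also obtain generic times and constant locality in two separate theorems. Can a Hamiltonian of constant locality be hard to learn at a generic time?

## References

1. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
2. Z. Holmes et al., Phys. Rev. Lett. **126**, 190501 (2021).
3. M. Cerezo et al., Nat. Commun. **12**, 1791 (2021).
4. R. J. Garcia, C. Zhao, K. Bu and A. Jaffe, *Barren plateaus from learning scramblers with local cost functions*, arXiv:2205.06679.
5. M. Oszmaniec, N. Dangniam, M. E. S. Morales and Z. Zimborás, PRX Quantum **3**, 020328 (2022).
6. A. Bakshi, A. Liu, A. Moitra and E. Tang, arXiv:2405.00082.
7. A. Zhao, arXiv:2410.21635.
8. C. Cedillo Vayson de Pradenne, J. Cotler and H.-Y. Huang, *Learning Hamiltonians at long times*, arXiv:2606.05690.
9. N. O. Gjonbalaj, C. Kokail, S. F. Yelin and S. Choi, arXiv:2603.04486.
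10. H. Zhao et al., PRX Quantum **5**, 040306 (2024).
11. T. Schuster, J. Haferkamp and H.-Y. Huang, Science **389**, 92 (2025).
12. R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko and S. Jerbi, arXiv:2607.06472.
13. *The computational cost of learning quantum processes*, arXiv:2612.22786.
14. J. Bostanci, J. Haferkamp, D. Hangleiter and A. Poremba, arXiv:2410.08073.
15. L. Cui, T. Schuster, L. Mao, H.-Y. Huang and F. Brandão, *Random unitaries from Hamiltonian dynamics*, arXiv:2510.08434.
16. S. Khatri et al., Quantum **3**, 140 (2019).
17. O. Regev, J. ACM **56**(6), 34 (2009).
18. R. P. Feynman, Found. Phys. **16**, 507 (1986).
19. M. Ippoliti and D. M. Long, arXiv:2509.04410.
20. R. M. Gray and T. G. Stockham, IEEE Trans. Inf. Theory **39**, 805 (1993).
21. D. Boneh, K. Lewi, H. Montgomery and A. Raghunathan, *Key homomorphic PRFs and their applications*, CRYPTO 2013.
22. L. M. Falicov and J. C. Kimball, Phys. Rev. Lett. **22**, 997 (1969).
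23. T. G. Draper, arXiv:quant-ph/0008033.
24. T. Kato, *Perturbation Theory for Linear Operators*, Springer, Chapter II.
25. O. Goldreich, S. Goldwasser and S. Micali, J. ACM **33**, 792 (1986).
26. M. Ben-Or and R. Cleve, SIAM J. Comput. **21**, 54 (1992).
27. J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, SIAM J. Comput. **28**, 1364 (1999).
28. D. A. Barrington, J. Comput. Syst. Sci. **38**, 150 (1989).

## Appendices

Appendix A proves Lemma 1. Appendix B proves Lemma 2 and a concentration bound used in both theorems. Appendices C and D prove Theorems 1 and 2, and appendix E proves Proposition 1.

## A Proof of Lemma 1

We use the fact that adding a register or a constant to a $B$-bit register modulo $q$, possibly controlled by one qubit, takes $\mathcal O(B^2)$ gates on at most three qubits and no ancillas [23].

### A.1 Shares and clock

Introduce $r$ registers holding $v_1,\dots,v_r\in\{0,\dots,q-1\}$. Define

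$$
v_0=\big(a(x)-v_1-\dots-v_r\big)\bmod q,\qquad u_i=v_i/q\in[0,1).
$$

Then

$$
u_0+u_1+\dots+u_r\in a(x)/q+\mathbb Z. \tag{4}
$$

Let $W_0=I$. For $i\ge1$, let $W_i$ replace the content of register $i$ by $v_0$. To implement it, negate $v_i$ by flipping its bits and adding one, subtract the other registers, and apply (3). After $W_i$, the registers hold every share except $v_i$. Pad all these circuits to a common length $L'=\mathcal O(L+rB^2)$ that is a power of two.

Let $M$ be the power of two in $[32(r+1)^3,64(r+1)^3)$. We partition $\mathbb Z_M$ into classes $\mathcal C_0,\dots,\mathcal C_r$ with $\mathcal C_i-\mathcal C_i=\mathbb Z_M$ for every $i$. A random partition works. Each nonzero difference is realized by at least $M/3$ disjoint pairs, so the failure probability is at most $(r+1)Me^{-M/(3(r+1)^2)}<1$.

Set $D=4L'M$, and divide $\mathbb Z_D$ into $M$ consecutive cells of length $4L'$. We assign a gate $g_t$ to every $t\in\mathbb Z_D$. A cell of class $i$ contains the circuit for $W_i$, then $2L'$ identity gates, then the inverse circuit. Write $G_t=g_{t-1}\cdots g_0$, so that $G_0=G_D=I$.

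Let $S_i$ consist of the positions $L',\dots,3L'$ within the cells of class $i$. Differences of these relative positions cover $[-2L',2L']$. Hence

$$
G_t=W_i\ \text{ for }t\in S_i,\qquad S_i-S_i=\mathbb Z_D. \tag{5}
$$

On a clock of $\log D$ qubits, define

$$
K=e^{i\pi/2D}\sum_t|t+1\rangle\langle t|+\text{h.c.}
$$

Its eigenvectors are $|\mu\rangle=D^{-1/2}\sum_te^{-2\pi i\mu t/D}|t\rangle$, with eigenvalues $\kappa_\mu=2\cos(2\pi(\mu+\frac14)/D)$. For $\mu\ne\mu'$,

$$
|\kappa_\mu-\kappa_{\mu'}|=4\left|\sin\frac{\pi(\mu-\mu')}D\,\sin\frac{\pi(\mu+\mu'+\frac12)}D\right|\ge\frac8{D^2}.
$$

All gaps of $RK$ are therefore at least $\Delta=8R/D^2$.

### A.2 Moving the levels from one set $S_i$

For $d\in\mathbb R^D$, let $\hat d(s)=D^{-1}\sum_\mu d_\mu e^{-2\pi i\mu s/D}$. Let $N_i(s)$ count the pairs $(t,t')\in S_i^2$ with $t-t'=s$. By (5), $N_i(s)\ge1$. Define the Hermitian matrix

$$
J_i(d)=\sum_{t,t'\in S_i}\frac{D\,\hat d(t-t')}{N_i(t-t')}\,|t\rangle\langle t'| .
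$$

Fourier inversion and Parseval's identity give

$$
\langle\mu|J_i(d)|\mu\rangle=d_\mu,\qquad \|J_i(d)\|_\infty\le\|J_i(d)\|_{\rm HS}\le D\max_\mu|d_\mu|. \tag{6}
$$

### A.3 Counterterms

Let $Y$ be Hermitian with $\|Y\|_\infty<\Delta/2$. The eigenvalue of $RK+Y$ nearest to $R\kappa_\mu$ is [24]

$$
E_\mu(Y)=R\kappa_\mu+\langle\mu|Y|\mu\rangle+\sum_{j\ge2}\frac1{2\pi i\,j}\oint\mathrm{Tr}\big\{\big(Y(z-RK)^{-1}\big)^j\big\}\,dz, \tag{7}
$$

where the contour is $|z-R\kappa_\mu|=\Delta/2$. The resolvent has norm at most $2/\Delta$ on this contour. The $j$th term is therefore the diagonal of a $j$-linear form of norm at most $(D\Delta/2j)(2/\Delta)^j$.

Put $\beta=R/D^5$ and $\rho=\beta/(2(r+2))\ge1$. For a power series $d(u)=\sum_\alpha d_\alpha u^\alpha$ in $u_0,\dots,u_r$, with coefficients $d_\alpha\in\mathbb R^D$, define

$$
\|d\|_\rho=\sum_\alpha\rho^{|\alpha|}\max_\mu|d_{\alpha,\mu}|.
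$$

A monomial $u^\alpha$ of degree at most $r$ omits one of the $r+1$ variables. Fix an omitted index $i(\alpha)$. For a polynomial $d$ of degree at most $r$, set

$$
Y_d(u)=\sum_\alpha J_{i(\alpha)}(d_\alpha)\,u^\alpha .
$$

Let $\mathcal N(d)$ be the power series whose $\mu$th component is the sum over $j\ge2$ in (7), with $Y=Y_d(u)$. Its coefficients are real, since each term is real for real $u$.

By (6) and the multilinear bound, $\mathcal N$ converges on the ball $\|d\|_\rho\le\beta$. Its Lipschitz constant there is at most

$$
\sum_{j\ge2}\frac{D\Delta}{2}\Big(\frac{2D}\Delta\Big)^j\beta^{j-1}=D^2\sum_{j\ge2}\Big(\frac1{4D^2}\Big)^{j-1}\le\frac13 .
$$

Since $\mathcal N(0)=0$, we also have $\|\mathcal N(d)\|_\rho\le\beta/3$ on the ball.

The desired shift of level $\mu$ is

$$
\tau_\mu(u)=\lceil R\kappa_\mu\rceil-R\kappa_\mu+u_0+\dots+u_r,
$$

and $\|\tau\|_\rho\le(r+2)\rho=\beta/2$. Let $[\,\cdot\,]_{\le r}$ denote truncation at degree $r$, which does not increase the norm. The map $d\mapsto\tau-[\mathcal N(d)]_{\le r}$ is then a contraction of the ball into itself. Let $d$ be its fixed point. It can be computed by iteration, and it does not depend on the gates $g_t$.

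For $u\in[0,1]^{r+1}$ we have $\|Y_d(u)\|_\infty\le D\beta=R/D^4<\Delta/2$. Equations (6) and (7) give

$$
\Big|E_\mu(Y_d(u))-\lceil R\kappa_\mu\rceil-\sum_iu_i\Big|=\big|[\mathcal N(d)]_{>r}(u)_\mu\big|\le\frac{\beta}{3\rho^{r+1}}\le\eta. \tag{8}
$$

### A.4 The charge

Let $\hat u_j$ be the diagonal operator equal to the content of register $j$ divided by $q$. It is a combination of the identity and $B$ single-qubit $Z$ operators. Obtain the operator $\hat u^\alpha$ from $u^\alpha$ by substituting $\hat u_j$ for $u_j$ when $j\ge1$, and $\hat u_{i(\alpha)}$ for $u_0$. If $i(\alpha)=0$, then $u_0$ does not occur. Define

$$
Q=R\sum_t\Big(e^{i\pi/2D}|t+1\rangle\langle t|\otimes g_t+\text{h.c.}\Big)+\sum_{|\alpha|\le r}J_{i(\alpha)}(d_\alpha)\otimes\hat u^\alpha .
$$

There are $D^2$ Pauli strings on the clock. The gates contain at most $64D$ strings, of weight at most three. The operators $\hat u^\alpha$ together contain at most $(rB+1)^r$ strings, of weight at most $r$. This proves item 2.

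Let $\mathcal G=\sum_t|t\rangle\langle t|\otimes G_t$. Conjugation by $\mathcal G$ removes the gates, because $G_{t+1}^\dagger g_tG_t=I$. The matrix $J_{i(\alpha)}(d_\alpha)$ is supported on $S_{i(\alpha)}$. By (5), conjugation therefore replaces $\hat u^\alpha$ by $W_{i(\alpha)}^\dagger\hat u^\alpha W_{i(\alpha)}$, which is multiplication by $u^\alpha$. Thus

$$
\mathcal G^\dagger Q\,\mathcal G=\bigoplus_{x,\,v_1,\dots,v_r,\,y}\big(RK+Y_d(u)\big).
$$

Each block has norm at most $3R$, and $\mathcal G$ conserves $x$. This proves item 1. Item 3 follows from (4) and (8). $\square$

## B Proof of Lemma 2

We follow [21, 25]. Given an LWE challenge $(\bar A,c)$, expand each entry of $\bar A$ into $B$ bits. This produces a uniform matrix $A'\in\{0,1\}^{2w\times w}$ with $\bar A=A'G$, where $G$ is a fixed matrix of powers of two. Draw a uniform $k'\in\mathbb Z_q^w$ and form $(A',c+A'k')$.

If $c$ is uniform, so is the result. If $c=\bar As+e$, the result is $(A',A'k+e)$, where $k=Gs+k'$ is uniform and independent of $(A',e)$. Hence $(A',A'k+e)$ is indistinguishable from uniform.

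Label the root of a binary tree of depth $\ell$ by $k$. For a node $p$ at depth $i-1$ and $b\in\{0,1\}$, set

$$
k_{pb}=A_{i,b}k_p+e_{pb},
$$

with fresh LWE noise. Let $\tilde\Phi(x)=(k_x)_1$. Each matrix increases the maximum norm of an error by at most a factor $w$. The accumulated error is at most $\lambda\sum_{j<\ell}w^j\le\lambda w^\ell$.

Visit the internal nodes in order of depth, and replace the labels of their two children by uniform vectors. At each step, the label of the parent is already uniform and is used nowhere else. The step is therefore an instance of the problem above, with $A'$ formed by stacking $A_{i,0}$ and $A_{i,1}$.

The rest of the tree can be generated in size $2^{\mathcal O(\ell)}$, which is below $2^{\lambda^\epsilon}$ because $\lambda^\epsilon\ge\log^4n$. The total advantage is $\mathcal O(2^\ell2^{-\lambda^\epsilon})$, which is negligible. $\square$

We also record that random phases cannot be decoded.

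**Lemma 3.** *Let $\Psi:\{0,1\}^\ell\to\mathbb Z_p$ be uniform, with $p\ge2$, and let $F=\sum_xe^{-2\pi i\Psi(x)/p}|x\rangle\langle x|$ act on the first $\ell$ qubits. Fix a projector $\Pi$ on the other qubits and a set of $2^{\mathrm{poly}(n)}$ observables of norm at most one. Except with negligible probability, every $O$ in the set satisfies*

$$
2^{-n}\big|\mathrm{Tr}\{O\,FX_1F^\dagger\,\Pi\}\big|\le2^{-\ell/4}.
$$

*Proof.* The normalized trace is a sum over the $2^{\ell-1}$ pairs of strings that differ only in their first bit. The summands are real and independent, have mean zero, and have modulus at most $2^{1-\ell}$. By Hoeffding's inequality, the failure probability for one $O$ is at most $2\exp(-2^{\ell/2-2})$. Since $2^{\ell/2}$ is superpolynomial, a union bound completes the proof. $\square$

## C Proof of Theorem 1

### C.1 The charges

Let $m=8wB$. Draw the matrices $A$ and independent uniform vectors $z_1,\dots,z_m\in\mathbb Z_q^w$. All of these are public. Set $a_j=\Phi_{z_j}$.

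We implement (3) for $a_j$ by a cancellation in the style of [26]. The work register holds $y_0,\dots,y_\ell\in\mathbb Z_q^w$. Let $\Lambda$ perform the updates $y_i\leftarrow y_i+A_{i,x_i}y_{i-1}$ for $i=1,\dots,\ell$, in order. After $\Lambda$, the first entry of $y_\ell$ equals $\Phi_{y_0}(x)$ plus a term independent of $y_0$. The circuit is:

1. Apply $\Lambda$, subtract that entry from $v$, and undo $\Lambda$.
2. Add $z_j$ to $y_0$.
3. Apply $\Lambda$, add that entry to $v$, and undo $\Lambda$.
4. Subtract $z_j$ from $y_0$.

By linearity, this adds $a_j(x)$ to $v$ and restores $y$. It has $L=\mathcal O(\ell w^2B^2)$ gates, which use $x$ only as controls.

Apply Lemma 1 with $R=n/12\pi$. Since $D=\mathrm{polylog}(n)$, for large $n$ we have

$$
\eta\le(r+2)\,n^{-r/2}=\mathrm{negl}(n).
$$

We obtain charges $Q_1,\dots,Q_m$, which share the register $x$ and otherwise act on disjoint registers. They commute because each conserves $x$.

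Together they occupy a block of $\mathrm{polylog}(n)$ qubits, in which we place $x$ first. Fill the line with copies of this block, leave any remaining qubits idle, and put $H_j=Q_j/3R$. Item 1 follows from Lemma 1, because $(rB+1)^r=n^{o(1)}$.

### C.2 The hidden key

We have $V=\prod_je^{-2\pi i\sigma_jQ_j}$, where $\sigma_j=S\theta_j$ and $S=2T/n\ge2$.

Call an index $j$ of the first block *free* if $\sigma_j<2\lfloor S/2\rfloor$. Each index is free independently with probability at least $1/2$. Hence at least $2wB$ indices are free, except with probability $e^{-m/8}$.

Put $b_j=\lfloor\sigma_j\rfloor\bmod2$ for free $j$, and $b_j=0$ for all other charges. Put $\sigma_j'=\sigma_j-b_j$. The vector $\sigma'$ determines which indices are free. Conditioned on $\sigma'$, the free bits $b_j$ are independent and uniform.

Define

$$
V_0=\prod_je^{-2\pi i\sigma_j'Q_j},\qquad k=\sum_{j=1}^mb_jz_j,\qquad F[\Psi]=\sum_xe^{-2\pi i\Psi(x)/q}|x\rangle\langle x| .
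$$

Since $\sum_jb_ja_j=\Phi_k$, item 3 of Lemma 1 gives

$$
\|V-V_0F[\Phi_k]\|_\infty\le2\pi m\eta. \tag{9}
$$

Two distinct bit vectors differ by $\pm1$ in some coordinate. They therefore give the same $k$ with probability $q^{-w}$ over $z$. For such a hash and $h$ uniform input bits, the leftover hash lemma [27] states that $(z,k)$ is within statistical distance $\frac12(q^w/2^h)^{1/2}$ of uniform. For $h\ge2wB$ this is negligible. Up to negligible error, we may thus take $k$ to be uniform and independent of $(A,z,\sigma')$.

### C.3 The reduction

Consider the following experiment. Run the learner, and play the guessing game of section 2.1 twice with its decoder. Score each game $+1$ for a correct guess and $-1$ otherwise. Output the product of the scores. The mean output is $\mathbb E\,(1-2C_1(O))^2$.

We change the unitary used throughout this experiment in three steps.

First, replace $V$ by $V_0F[\Phi_k]$ with an independent uniform $k$. There are polynomially many queries, so by section C.2 the mean changes negligibly. The bound (9) also holds for the inverse, transpose, conjugate and controlled versions.

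Second, replace $\Phi_k$ by the table $\tilde\Phi$ of Lemma 2. Each query changes in operator norm by at most $2\pi\lambda w^\ell/q$. This is negligible because $\log(\lambda w^\ell)=\mathcal O(\log^2n\log\log n)$, whereas $B\ge\log^3n$.

Third, replace $\tilde\Phi$ by an independent uniform table $\Psi$. Given $A$ and a table, a circuit of size $2^{\mathcal O(\ell)}$ can run the whole experiment with negligible error. It samples $z$, samples $\sigma'$ to $\mathcal O(\ell)$ bits, and writes down the charges. It implements $F$ by coherent table lookup. It implements $V_0$ and its variants by a product formula, using $T\le2^\ell$. By Lemma 2, the mean again changes negligibly.

In the final experiment, $\Psi$ is independent of $V_0$, and the learner has only $2^{\mathrm{poly}(n)}$ possible outputs $O$. Apply Lemma 3 with $\Pi=I$ to the observables $V_0^\dagger OV_0$. The mean output is at most $2^{-\ell/2}+\mathrm{negl}(n)$.

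Therefore $\mathbb E\,(1-2C_1(O))^2$ is negligible in the original experiment. The Cauchy–Schwarz inequality gives item 2. $\square$

## D Proof of Theorem 2

### D.1 A pseudorandom sign

Draw $A$ and $k$ uniformly, and let $f(x)$ be the most significant bit of $\Phi_k(x)$. The table of $f$ equals the table of most significant bits of $\tilde\Phi$, unless some entry of $\tilde\Phi$ is within $\lambda w^\ell$ of $0$ or $q/2$.

That event can be tested in size $2^{\mathcal O(\ell)}$, and it has probability $\mathcal O(2^\ell\lambda w^\ell/q)$ for a uniform table. By Lemma 2, it has negligible probability for $\tilde\Phi$. Hence circuits of size $2^{\mathcal O(\ell)}$ cannot distinguish the table of $f$ from a uniform one.

Fix $A$ and $k$. Multiplying the matrices along a balanced tree computes $f$ with fan-in two and depth $\mathcal O(\log\ell\,\log(wB))=\mathcal O((\log\log n)^2)$.

We use Barrington's theorem for the alternating group on five letters [28]. It states that, for any group element $\iota$ and any Boolean function $f$ of depth $h$, the element $\iota^{f(x)}$ is a product of $2^{\mathcal O(h)}$ group elements, each determined by one bit of $x$.

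Realize this group as the rotations of an icosahedron, and let $\iota$ be a rotation by $\pi$ about the $X$ axis. Lifting each factor to $SU(2)$ gives a product $P=\pm(iX)^{f(x)}$, and then $PZP^{-1}Z=(-1)^{f(x)}I$. We obtain $2\times2$ unitaries, each depending on at most one bit of $x$, with

$$
g_{L-1}(x)\cdots g_1(x)=(-1)^{f(x)}I. \tag{10}
$$

After padding, $L=n^{o(1)}$ is even and independent of $(A,k)$.

### D.2 Even and odd spectra with equal moments

In this appendix, set

$$
R=n/\pi,\qquad D=2^{r-1}L,\qquad \eta=4L\,3^{r^2}(L^2/R)^{r-1}=\mathrm{negl}(n).
$$

Let $\xi_j=R\cos((2j-1)\pi/2L)$, for $j=1,\dots,L$, be the Chebyshev nodes. They are at distance at least $R/L^2\gg3^r$ from each other and from $\pm R$. Their Lagrange polynomials are

$$
l_i(E)=\frac1L\Big(1+2\sum_{p=1}^{L-1}T_p(\xi_i/R)\,T_p(E/R)\Big),
$$

where $T_p$ are the Chebyshev polynomials. Thus $|l_i|\le2$ on $[-R,R]$. Markov's inequality for polynomial derivatives gives $|l_i^{(p)}|\le2(L^2/R)^p$ there. Let $P_i$ be an antiderivative of $l_i$.

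Choose an even integer $c_j$ within distance one of $\xi_j$. Following Prouhet's construction of equal power sums, let $\Sigma$ be the set of the $2^r$ subset sums of $\{1,3,\dots,3^{r-1}\}$. The points $c_j+s$, with $s\in\Sigma$, comprise $D$ even and $D$ odd integers. Define

$$
\mathcal E_i=\sum_{j=1}^L\sum_{s\in\Sigma}(-1)^sP_i(c_j+s).
$$

Up to sign, the inner sum is an $r$-fold finite difference with steps $1,3,\dots,3^{r-1}$. Hence

$$
|\mathcal E_i|\le L\,3^{r^2}\max_{[-R,R]}|P_i^{(r)}|\le\eta/2 .
$$

We now move each point $c_j$ to $c_j+\delta_j$, with $\delta\in[-\eta,\eta]^L$. By the mean value theorem and the bound on $l_i'$,

$$
\Big|\sum_j\big(P_i(c_j+\delta_j)-P_i(c_j)\big)-\delta_i\Big|\le\frac{4L^3\eta}R\le\frac\eta2 .
$$

Therefore the continuous map

$$
\delta_i\mapsto\delta_i-\mathcal E_i-\sum_j\big(P_i(c_j+\delta_j)-P_i(c_j)\big)
$$

sends the cube into itself. By Brouwer's theorem it has a fixed point.

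At that fixed point, let $a_1<\dots<a_D$ be the even points after the move, and let $b_1<\dots<b_D$ be the odd points. The $P_i$ and the constants span the polynomials of degree at most $L$, so

$$
\sum_ja_j^p=\sum_jb_j^p\qquad(0\le p\le L). \tag{11}
$$

Before the move, the points form pairs of consecutive integers whose lower members are at least three apart. Let $\omega_j$ be one less than the lower member of the $j$th pair. Then both $a_j$ and $b_j$ lie strictly between $\omega_j$ and $\omega_{j+1}$, where $\omega_{D+1}=\infty$.

### D.3 A ladder with these spectra

Let $p_a$, $p_b$ and $p_\omega$ be the monic polynomials with roots $a_j$, $b_j$ and $\omega_j$. By interlacing, there are vectors $\alpha,\beta$ with positive entries such that

$$
\frac{p_a(E)}{p_\omega(E)}=1-\sum_j\frac{\alpha_j^2}{E-\omega_j},\qquad \frac{p_b(E)}{p_\omega(E)}=1-\sum_j\frac{\beta_j^2}{E-\omega_j}.
$$

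Let $\Omega=\mathrm{diag}(\omega_j)$. By the matrix determinant lemma, $h_+=\Omega+\alpha\alpha^{\mathsf T}$ has spectrum $\{a_j\}$, and $h_-=\Omega+\beta\beta^{\mathsf T}$ has spectrum $\{b_j\}$. With $\psi=(\alpha+\beta)/2$ and $\chi=(\alpha-\beta)/2$,

$$
h_\pm=\Omega+\psi\psi^{\mathsf T}+\chi\chi^{\mathsf T}\pm(\psi\chi^{\mathsf T}+\chi\psi^{\mathsf T}).
$$

Equation (11) and Newton's identities give $\deg(p_a-p_b)\le D-L-1$. Expanding $(p_a-p_b)/p_\omega$ at infinity yields

$$
\chi^{\mathsf T}\Omega^p\psi=\tfrac14\sum_j(\alpha_j^2-\beta_j^2)\,\omega_j^p=0\qquad(0\le p<L). \tag{12}
$$

The vector $\psi$ is cyclic for $\Omega$, since its entries are nonzero and the $\omega_j$ are distinct. Orthonormalizing $\psi,\Omega\psi,\dots$ gives a basis $e_1,\dots,e_D$ in which $\Omega$ is tridiagonal. By (12), $\chi$ lies in $\mathcal K=\mathrm{span}\{e_{L+1},\dots,e_D\}$.

Thus $e_1,\dots,e_L$ form a path in $h_\pm$ with only two couplings to $\mathcal K$. One joins $e_L$ to $e_{L+1}$. The other joins $e_1$ to $\chi$, and it alone carries the sign $\pm$.

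Let $\Omega'$ be the compression of $\Omega$ to $\mathcal K$. Let $\mathcal K_j$ be spanned by $\Omega'^pe_{L+1}$ and $\Omega'^p\chi$ for $p<j$. The layers $\mathcal K_j\ominus\mathcal K_{j-1}$ have dimension at most two and exhaust $\mathcal K$, and $\Omega'$ couples only equal or adjacent layers. Choose a basis of each layer, and order the full basis as

$$
\{e_{L/2},e_{L/2+1}\},\ \dots,\ \{e_1,e_L\},\ \mathcal K_1,\ \mathcal K_2\ominus\mathcal K_1,\ \dots
$$

Both $h_\pm$ are then block tridiagonal, with blocks of size at most two.

### D.4 The Hamiltonian

Obtain $h(x)$ from $h_+\otimes I_2$ by multiplying the hop from $e_t$ to $e_{t+1}$ by $g_t(x)$, and the reverse hop by $g_t(x)^\dagger$, for $1\le t<L$.

Change the spin basis by $g_{t-1}\cdots g_1$ at each $e_t$ with $t\le L$, and by $g_{L-1}\cdots g_1$ on $\mathcal K$. This removes the gates from the path. By (10), it multiplies the coupling between $e_1$ and $\mathcal K$ by $(-1)^{f(x)}$. Hence $h(x)$ is unitarily equivalent to $h_+\otimes I_2$ when $f(x)=0$, and to $h_-\otimes I_2$ when $f(x)=1$. Its eigenvalues lie in $[-R,R]$ and within $\eta$ of $f(x)+2\mathbb Z$.

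On $\ell$ qubits and $2D$ fermionic modes, define

$$
H_{\rm block}=\frac1R\sum_x|x\rangle\langle x|\otimes\sum_{s,s'}h(x)_{ss'}\,c_s^\dagger c_{s'} .
$$

Each entry of $h(x)$ depends on at most one bit and has modulus at most $R$. Each hop lies within eight consecutive modes. The Jordan–Wigner transformation therefore gives $\mathcal O(D)$ Pauli strings of weight at most nine, with coefficients in $[-1,1]$. There is also a multiple of the identity. It is independent of $(A,k)$, so dropping it changes $V$ only by a known phase.

The block has $n^{o(1)}$ qubits. Fill the system with independent copies, and let $V_0$ be the evolution of all copies but the first. Many-body energies are sums of single-particle energies, and $n/R=\pi$. Up to the known phase,

$$
\|V-V'\|_\infty\le2\pi D\eta,\qquad V'=V_0\,(\Pi_{\rm even}+F\,\Pi_{\rm odd}).
$$

Here $F=\sum_x(-1)^{f(x)}|x\rangle\langle x|$, and the projectors refer to the fermion parity of the first block.

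As in section C.3, we may replace $V$ by $V'$ in any efficient experiment, and then replace $f$ by a uniform table, with negligible effect. Apply this to the experiment that runs the learner and plays one guessing game. By Lemma 3, except with negligible probability, every possible decoder satisfies

$$
2^{-n}\mathrm{Tr}\{O\,V'X_1V'^\dagger\}\le2^{-n}\mathrm{Tr}\{\Pi_{\rm even}\}+2^{-\ell/4}=\tfrac12+2^{-\ell/4}.
$$

Equation (1) now gives $\mathbb E\,C_1(O)\ge\frac14-\mathrm{negl}(n)$.

For the testing statement, discretize the coefficients and the time. This gives a net of $2^{\mathrm{poly}(n)}$ unitaries $U$ that covers the evolutions in question to operator-norm accuracy $1/100$. Apply the last bound to all the observables $UX_1U^\dagger$.

By (2), when $f$ is uniform, $V'$ is at distance at least $\frac12-\frac1{100}-o(1)>\frac13$ from every such evolution, except with negligible probability. A test would reject this $V'$ and accept $V$, which contradicts their indistinguishability. $\square$

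## E Proof of Proposition 1

Write $\Gamma_{ab}=2\delta_{ab}-c_{ab}-c_{ba}$, where $c_{ab}=2^{-n}\mathrm{Tr}\{P_bVP_aV^\dagger\}$. To estimate $c_{ab}$, prepare $(I+P_a)/2^n$, apply $V$, and measure $P_b$.

Put $\zeta=\delta/(8T\sqrt M)$ and $\xi=\gamma\zeta/(2\sqrt M)$. Polynomially many experiments give a symmetric matrix $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_\infty\le\xi$. Let $\mathcal L$ be the span of its eigenvectors with eigenvalue below $\gamma/2$. By Weyl's inequality, $\dim\mathcal L\le\nu$.

Energy conservation gives $\Gamma h=0$. Hence $\|\hat\Gamma h\|_2\le\xi\sqrt M$, and $h$ is within $2\xi\sqrt M/\gamma=\zeta$ of $\mathcal L$.

Cover the ball of radius $\sqrt M$ in $\mathcal L$ to accuracy $\zeta$ by a grid of $(2MT/\delta)^{\mathcal O(\nu)}$ points. Some grid point $h'$ satisfies $\|h'-h\|_2\le2\zeta$. Its evolution $U=\exp(-iT\sum_ah_a'P_a)$ obeys

$$
\|U-V\|_\infty\le2T\sqrt M\,\zeta=\delta/4 .
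$$

Compile the evolution of every grid point to accuracy $\delta/4$ by a product formula. By (2), all $2n$ local costs of the circuit for $h'$ are at most $\delta/4$.

Finally, estimate the local costs of every candidate to within $\delta/4$, and output the candidate whose largest estimate is smallest. Its true costs are all at most $3\delta/4$. $\square$
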